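\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathcal{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nor}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}

\title{Who Goes Viral: An Index Solution for\\ Resource-Constrained Branching Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mannor and Xu proved that a deterministic multi-type branching process with a positive reproduction matrix and one linear resource constraint attains its maximum growth rate at a fixed population mixture. They identified the mixture for two types with equal revenues, and left the general case open. We identify it for any number of types, any positive revenues and any nonnegative reproduction matrix. The types are ranked by an index, an internal rate of return, in one greedy pass through a list of explicit eigenvalue problems. An optimal mixture selects an initial segment of this ranking, with at most one type selected in part. For irreducible matrices we describe all optimal mixtures, and for positive matrices we show that the resulting priority rule has exactly one fixed point, which is optimal.

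We also treat their question about minimizing growth. For positive matrices, the least rate over all initial populations is again attained by a fixed mixture. However, it may be unreachable from a given population, and deciding its sign is NP-hard, even when the only constraint is that at most half of the population is removed in each round.
\end{abstract}

\section{Introduction}

We study the \emph{composition} of rate-optimal populations in the resource-constrained branching processes of Mannor and Xu \cite{MX}. In each round a controller selects part of a population of $K$ types to reproduce, and pays for the selection out of the revenue of the current population. The main theorem of \cite{MX} says that some fixed mixture of the types achieves the maximum growth rate. It rests on Kakutani's theorem, and does not say which types are selected or how large the rate is. Two examples, adapted from \cite{MX}, illustrate the questions that we answer.

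\subsection{Example 1: Choosing the Customers}

A firm spends part of its revenue on coupons, and a customer who receives a coupon recruits new customers of various types. With two types and equal revenues, the best mixture favors the type that recruits more \cite[Theorem 2]{MX}. With three types this rule fails (Section \ref{sec:three}). The worth of a coupon depends on whether the recruits will receive coupons in turn, which depends on the mixture being sought. Can the types nevertheless be ranked one at a time, without revising earlier decisions?

\subsection{Example 2: Targeted Treatment}

A treatment can destroy at most half of a heterogeneous tumor in each round, and the doctor can choose which cells to destroy. The goal is now to \emph{minimize} growth. Is a fixed mixture still optimal, and can it be found by a similar ranking?

\subsection{Overview of the Paper}

Both problems are posed in the concluding section of \cite{MX}. Our main result, Theorem \ref{thm:index}, solves the first. It replaces the existence statement by a formula for the optimal rate and mixture, valid for every $K$, every positive revenue vector and every nonnegative reproduction matrix. The idea is to use the unknown growth factor as an \emph{interest factor}. As this factor is lowered, types become profitable one after another, and none ceases to be profitable. The optimum is reached when the profitable types can first reproduce at the pace of the interest factor.

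Theorem \ref{thm:all} describes all optimal mixtures for irreducible matrices, and Theorem \ref{thm:budget} gives the least budget that sustains a prescribed rate. Theorem \ref{thm:min} concerns the second problem: for positive matrices the existence theorem carries over to minimization, but finding the optimal rate becomes NP-hard. As in the main theorem of \cite{MX}, populations are deterministic and divisible, and there is a single resource.

The model is given in Section \ref{sec:model}, the results in Section \ref{sec:results}, and numerical examples in Section \ref{sec:num}. Sections \ref{sec:pf1} to \ref{sec:pf4} contain the proofs, which use no result of \cite{MX}.

\subsection{Related Work}

Growth optimality for branching populations without a shared resource was studied by Rothblum and Whittle \cite{RW}. With the resource constraint, the process is a special case of the expanding economies of von Neumann \cite{vN} and Gale \cite{Ga}. The \emph{existence} of optimal balanced paths is classical in that theory, as is the use of prices to bound all other paths \cite{Ra}, and we claim neither as new. The optimal factor of a von Neumann model can be approximated in polynomial time \cite{Ye}. Testing a given factor is a linear program, for which strongly polynomial algorithms have recently been announced (see \cite{LP}). Our contribution is therefore the explicit form of the solution, which these general methods do not provide. Avin et al.\ \cite{Av} show that the optimum of a related nonsquare Perron--Frobenius problem is attained by a square subsystem; their algorithm is based on binary search and does not rank the variables.

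The connection between self-financed growth and internal rates of return is due to Dorfman \cite{Do}, Cantor and Lippman \cite{CL} and Sonin \cite{So}, among others. In their models a project can be started at any scale. Here the supply of projects is itself produced by earlier selections, so the best project alone need not suffice. Arrow and Levhari \cite{AL} observed that optimal truncation makes the rate of return of a project unique, and Lemma \ref{lem:mono} is a multi-type form of their observation.

Our procedure is modeled on the largest-index-first computation of Gittins indices \cite{VWB}; see \cite{We} for branching bandits. It also resembles Chandrasekaran's method for complementarity problems \cite{Ch}. In those methods the discount factor, or the matrix, is fixed. Here the index is the interest factor itself, and a spectral test decides where the ranking stops. The proof of Theorem \ref{thm:budget} adapts the state elimination argument of Tsitsiklis \cite{Ts}. The hardness proof borrows two general ideas: encoding a binary vector in one real parameter by means of a quadratic \cite{PV}, and doubling the number of oscillations with each layer of a circuit \cite{Te}.

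\section{Problem Formulation}
\label{sec:model}

\subsection{Notation}

We write $\nor{\cdot}$ for the $L_1$ norm, $\Delta$ for the unit simplex of $\mathbb{R}^K_+$, and $\succeq$, $\succ$ for weak and strict inequality in every coordinate. Positive and negative parts, $\bg=\bg^+-\bg^-$, are taken coordinatewise. The $j$th unit vector is $\be_j$ and the all-ones vector is $\one$. For $S\subseteq[K]=\{1,\dots,K\}$, let $\one_S$ be the indicator vector of $S$ and $D_S=\operatorname{diag}(\one_S)$.

We use the following parts of Perron--Frobenius theory. The spectral radius $\rho(B)$ of a nonnegative matrix $B$ is nondecreasing in its entries, and is an eigenvalue with an eigenvector in $\Delta$. For $\bx\succ0$, the inequality $B\bx\prec\kappa\bx$ implies $\rho(B)<\kappa$, and $B\bx\succeq\kappa\bx$ implies $\rho(B)\ge\kappa$. If $B$ is irreducible, its left and right eigenvectors for $\rho(B)$, the Perron vectors, are positive and unique up to scale.

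\subsection{Dynamic System: REAL}

Fix a nonnegative $K\times K$ \textbf{reproduction matrix} $\R\neq0$ and a \textbf{revenue vector} $\bp\succ0$. A selected individual of type $j$ has $\R_{ij}$ offspring of type $i$.

\begin{definition}[\cite{MX}]
A \textbf{feasible sequence} of REAL consists of populations $\bw(t)\in\mathbb{R}^K_+$ and sub-populations $\bs(t)\in\phi(\bw(t))$ with $\bw(t+1)=\R\bs(t)$ for $t\ge0$, where
\[
\phi(\bw)=\{\bs:\ 0\preceq\bs\preceq\bw,\ \nor{\bs}\le\bp^\top\bw\}.
\]
Its \textbf{growth factor} is $\limsup_{t\to\infty}\nor{\bw(t)}^{1/t}$. The supremum of the growth factors of all feasible sequences is $\kappa^*$, and the optimal growth rate is $\alpha^*=\ln\kappa^*$.
\end{definition}

Positive type-dependent selection costs reduce to this form by a change of units. We call $(\bx,\bs)$ a \textbf{balanced pair} with factor $\kappa$ if $\bx\in\Delta$, $\bs\in\phi(\bx)$ and $\R\bs=\kappa\bx$. In that case $\bw(t)=\kappa^t\bx$ is feasible. The pair, and the mixture $\bx$, are \textbf{optimal} if $\kappa=\kappa^*$.

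\section{Main Results}
\label{sec:results}

\subsection{Index Characterization of the Optimal Mixture}

For $S\subseteq[K]$ and $j\notin S$, put
\[
\rho(S)=\rho(\R D_S),\qquad A(S,j)=\R\left(D_S+\be_j(\bp-\one_S)^\top\right),
\]
and let $\lambda(S,j)$ be the largest real eigenvalue of $A(S,j)$, or $-\infty$ if there is none. Thus $\rho(S)$ is the factor at which the types in $S$ can grow on their own. The matrix $A(S,j)$ describes selecting everyone in $S$ and spending the rest of the budget on type $j$, regardless of feasibility. It may have negative entries.

\begin{definition}
The procedure INDEX starts from $S_0=\emptyset$. Stage $k=1,2,\dots$ is as follows.
\begin{enumerate}
\item If no $j\notin S_{k-1}$ has $\lambda(S_{k-1},j)>\rho(S_{k-1})$, set $n=k-1$ and stop. This is the \textbf{surplus case}.
\item Otherwise choose $j_k\notin S_{k-1}$ maximizing $\lambda(S_{k-1},j)$, with ties broken arbitrarily. The \textbf{index} of $j_k$ is $\nu_k=\lambda(S_{k-1},j_k)$. Set $S_k=S_{k-1}\cup\{j_k\}$.
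\item If $\rho(S_k)\ge\nu_k$, set $n=k$ and stop. This is the \textbf{binding case}.
\end{enumerate}
\end{definition}

Since $\lambda(\emptyset,j)=\bp^\top\R\be_j$ and $\R\ne0$, we have $1\le n\le K$. The procedure solves $O(K^2)$ eigenvalue problems, each for a matrix formed directly from $\R$ and $\bp$.

\begin{theorem}\label{thm:index}
\textbf{(Index Solution)} Fix any nonnegative $\R\ne0$ and any $\bp\succ0$. Then $\nu_1\ge\dots\ge\nu_n$, and
\[
\kappa^*=\min\{\nu_n,\ \rho(S_n)\}.
\]
\begin{enumerate}
\item In the binding case $\kappa^*=\nu_n$, and an optimal pair is
\[
\bx^*=\frac{\by}{\nor{\by}},\qquad \bs^*=\frac{D_{S_{n-1}}\by+\be_{j_n}}{\nor{\by}},\qquad\text{where }\ \by=(\nu_nI-\R D_{S_{n-1}})^{-1}\R\be_{j_n}.
\]
It selects all individuals of types $j_1,\dots,j_{n-1}$, and spends the rest of the budget on type $j_n$.
\item In the surplus case $\kappa^*=\rho(S_n)$. Any $\bx^*\in\Delta$ with $\R D_{S_n}\bx^*=\rho(S_n)\bx^*$ forms an optimal pair with $\bs^*=D_{S_n}\bx^*$, and part of the budget is unspent.
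\end{enumerate}
The factor $\kappa^*$ is attained from every $\bw(0)\succ0$, and from every $\bw(0)\ne0$ if some power of $\R$ is positive.
\end{theorem}

The proof is given in Section \ref{sec:pf1}.

\medskip
\noindent\emph{Remark.} Some condition on $\bw(0)$ is needed. If $\R=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\bp=(2,\frac12)^\top$, equal numbers of the two types can be maintained, and $\kappa^*=1$. Starting from one type only, at least half of the population is lost in every second round.

\subsection{All Optimal Mixtures and the Priority Rule}

For $\kappa>\rho(S)$, define
\begin{equation}\label{eq:ug}
\bu^S(\kappa)=\left(I-\kappa^{-1}D_S\R^\top\right)^{-1}(\bp-\one_S),\qquad
\bg^S(\kappa)=\kappa^{-1}\R^\top\bu^S(\kappa)-\one .
\end{equation}
The number $\bg^S_j(\kappa)$ is the net present value, at interest factor $\kappa$, of selecting one individual of type $j$ and thereafter every descendant whose type is in $S$. We shall see that $\nu_k$ is the only zero of $\bg^{S_{k-1}}_{j_k}$, so the index is an \emph{internal rate of return}.

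Extend $j_1,\dots,j_n$ arbitrarily to an ordering $j_1,\dots,j_K$ of all types. The \textbf{priority rule} $\pi$ serves the types in this order:
\[
\pi(\bw)_{j_k}=\min\Big\{\bw_{j_k},\ \bp^\top\bw-\sum_{l<k}\pi(\bw)_{j_l}\Big\}.
\]
A \textbf{fixed point} of $\pi$ is a mixture $\bx\in\Delta$ such that $\R\pi(\bx)$ is a multiple of $\bx$.

\begin{theorem}\label{thm:all}
\textbf{(Structure of Optimal Mixtures)} Let $\R$ be irreducible and $\bp\succ0$.
\begin{enumerate}
\item We have $\kappa^*=\min\{\nu_n,\rho(\R)\}$. Let $\bu=\bu^{S_{n-1}}(\nu_n)$ in the binding case, and let $\bu$ be the left Perron vector of $\R$ otherwise. Then $\bu\succ0$, and $\bu^\top\R\bs\le\kappa^*\bu^\top\bw$ whenever $\bs\in\phi(\bw)$.
\item If $\kappa^*=\rho(\R)$, the only optimal pair has $\bx=\bs$ equal to the right Perron vector. Otherwise, with $\bg=\bg^{S_{n-1}}(\nu_n)$, the optimal pairs are exactly the solutions of
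\[
\bx\in\Delta,\quad 0\preceq\bs\preceq\bx,\quad \R\bs=\kappa^*\bx,\quad
\bs_i=\bx_i\ \text{ if }\bg_i>0,\quad \bs_i=0\ \text{ if }\bg_i<0 .
\]
\item For each $\bp$, the optimal pair is unique for Lebesgue almost every positive $\R$.
\item For every positive $\R$, the priority rule has exactly one fixed point. It is the mixture $\bx^*$ of Theorem \ref{thm:index}, and $\pi(\bx^*)=\bs^*$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:pf2}. For $K=2$ and $\bp=\beta\one$, the type $j_1$ is one with the larger column sum, so part 4 contains Theorem 2 of \cite{MX}.

\medskip
\noindent\emph{Remark.} Part 1 also settles the case $\alpha^*=0$, which is omitted from the stochastic Theorem 3 of \cite{MX}. In that model the population $\mathbf{Z}(t)$ is integer valued, offspring vectors are independent with positive mean matrix $\R$, and a selected individual is childless with probability at least some $\delta>0$. If $\kappa^*\le1$, then $\bu^\top\mathbf{Z}(t)$ is a nonnegative supermartingale under every policy, so almost every path is bounded. A population of size at most $N$ dies out in one step with probability at least $\delta^N$. By the conditional Borel--Cantelli lemma, extinction is certain.

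\subsection{The Minimum Budget}

Let $\kappa^*(\beta)$ be the optimal factor when the revenue vector is $\beta\bp$, $\beta>0$. No budget gives a factor above $\rho(\R)$. For a target $\kappa\in(0,\rho(\R)]$, set $M=\R/\kappa$, $a=\one$ and $b=M^\top\bp$, and repeat the following step. Choose a remaining type $j$ that maximizes $b_j/a_j$. If $M_{jj}\ge1$, output $\beta_c(\kappa)=a_j/b_j$ and stop. Otherwise delete $j$ and, with $h_i=M_{ji}/(1-M_{jj})$, update the remaining entries by
\begin{equation}\label{eq:elim}
M_{li}\leftarrow M_{li}+M_{lj}h_i,\qquad a_i\leftarrow a_i+a_jh_i,\qquad b_i\leftarrow b_i+b_jh_i .
\end{equation}

\begin{theorem}\label{thm:budget}
\textbf{(Minimum Budget)} Let $\R$ be nonnegative, $\bp\succ0$ and $0<\kappa\le\rho(\R)$. The elimination produces an output within $O(K^3)$ arithmetic operations, and $\kappa^*(\beta)\ge\kappa$ if and only if $\beta\ge\beta_c(\kappa)$. If $\R$ is irreducible and $\kappa<\rho(\R)$, then $\kappa^*(\beta)>\kappa$ if and only if $\beta>\beta_c(\kappa)$.
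\end{theorem}

The proof is given in Section \ref{sec:pf3}.

\subsection{Minimizing the Growth Rate}

Let $\R$ be positive and $0\prec\bp\preceq\one$. The system CULL is obtained from REAL by reversing the resource constraint, that is, by replacing $\phi$ with
\[
\psi(\bw)=\{\bs:\ 0\preceq\bs\preceq\bw,\ \nor{\bs}\ge\bp^\top\bw\}.
\]
Let $\Lambda$ be the set of factors of its balanced pairs. Let $\kappa_*$ be the infimum of the growth factors of its feasible sequences, over all $\bw(0)\neq0$.

\begin{theorem}\label{thm:min}
\textbf{(Growth-Rate Minimization)} In CULL the following hold.
\begin{enumerate}
\item We have $\kappa_*=\min\Lambda$, so the least growth rate is attained by a fixed mixture.
\item There is an instance with $K=2$ and $\bp=\frac12\one$ in which $\kappa_*<1$, while from a nonempty open set of initial populations every policy has growth factor at least $3/2$.
\item Given a positive rational matrix $\R$, with $K$ part of the input and $\bp=\frac12\one$, it is NP-hard to distinguish $\kappa_*<1$ from $\kappa_*>1$.
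\end{enumerate}
\end{theorem}

The proof is given in Section \ref{sec:pf4}. Part 1 is a routine averaging argument, and the substance lies in part 3.

\section{Numerical Examples}
\label{sec:num}

\subsection{Three Types with Equal Revenues}
\label{sec:three}

Let $\bp=\frac12\one$ and
\[
\R=\begin{pmatrix}1&1&4\\6&7&1\\5&1&3\end{pmatrix}.
\]
The three types have $12$, $9$ and $8$ offspring. Stage 1 gives $j_1=1$ and $\nu_1=6>\rho(\{1\})=1$. In stage 2,
\[
\lambda(\{1\},2)=\tfrac14(9+\sqrt{105})\approx4.81,\qquad \lambda(\{1\},3)=5 .
\]
Hence $j_2=3$, and the procedure stops because $\rho(\{1,3\})=2+\sqrt{21}>5$. We obtain $\kappa^*=5$, $\bx^*=\frac1{20}(5,7,8)^\top$ and $\bs^*=\frac14(1,0,1)^\top$. Here $\bg=(\frac14,-\frac1{20},0)^\top$, so no optimal pair selects type 2, although it has more offspring than type 3.

\subsection{An Unstable Fixed Point}

The priority rule identifies the optimal mixture, but it need not lead there. Let $\bp=\frac12\one$ and $\R=\left(\begin{smallmatrix}1&6\\11&1\end{smallmatrix}\right)$, so that $j_1=1$ and $\kappa^*=5$. The rule produces the cycle
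\[
(1,11)\ \to\ (31,16)\ \to\ 23.5\cdot(1,11),
\]
whose growth factor is $\sqrt{23.5}<5$. A similar phenomenon is known for restless bandits \cite{WW}. The controller should therefore first move onto $\bx^*$ by selecting a multiple of $\bs^*$.

\subsection{Active and Quiescent Cancer Cells}

For the cell-cycle model of \cite[Section 4.2]{MX}, $\R=\left(\begin{smallmatrix}0.75&0.4674\\1.2864&0.9258\end{smallmatrix}\right)$ and $\bp=\one$. With $\kappa=1$, one elimination step gives $a_2=2.8696$, $b_2\approx5.2005$ and $M_{22}>1$. Hence $\beta_c(1)\approx0.5518$. The worst-case threshold for the fraction of cells destroyed is $44.82\%$, in agreement with the $45\%$ reported there.

\section{Proof of Theorem \ref{thm:index}}
\label{sec:pf1}

The proof has three steps. We first show that a sign pattern of $\bg^S(\kappa)$ certifies $\kappa^*\le\kappa$. We then show that INDEX preserves this pattern while lowering $\kappa$. Finally, each stopping rule yields a balanced pair that meets the bound.

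\subsection{Prices and Upper Bounds}

By Eq.~\eqref{eq:ug}, for $\kappa>\rho(S)$ the vector $\bu^S(\kappa)$ is the unique solution of
\begin{equation}\label{eq:fix}
\bu=\bp+D_S\left(\kappa^{-1}\R^\top\bu-\one\right).
\end{equation}

\begin{definition}
The pair $(S,\kappa)$ is \textbf{consistent} if $\kappa>\rho(S)$, $\bg^S_i(\kappa)\ge0$ for $i\in S$, and $\bg^S_i(\kappa)\le0$ for $i\notin S$.
\end{definition}

\begin{lemma}\label{lem:loss}
\textbf{(Loss of Value)} Let $(S,\kappa)$ be consistent, $\bu=\bu^S(\kappa)$ and $\bg=\bg^S(\kappa)$. Then $\bu=\bp+\bg^+\succ0$, and for all $\bw$ and $\bs\succeq0$,
\begin{equation}\label{eq:loss}
\bu^\top\bw-\kappa^{-1}\bu^\top\R\bs=\left(\bp^\top\bw-\nor{\bs}\right)+(\bg^+)^\top(\bw-\bs)+(\bg^-)^\top\bs .
\end{equation}
Consequently $\kappa^*\le\kappa$.
\end{lemma}

\begin{proof}
Consistency gives $D_S\bg=\bg^+$, so $\bu=\bp+\bg^+$ by Eq.~\eqref{eq:fix}. Together with $\kappa^{-1}\R^\top\bu=\one+\bg^+-\bg^-$, this yields Eq.~\eqref{eq:loss}. For $\bs\in\phi(\bw)$ the three terms on the right are nonnegative. Hence $\bu^\top\bw(t)\le\kappa^t\bu^\top\bw(0)$ along every feasible sequence.
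\end{proof}

\subsection{Lowering the Interest Factor}

For $j\notin S$ and $\kappa>\rho(S)$, let
\[
\by^{S,j}(\kappa)=(\kappa I-\R D_S)^{-1}\R\be_j=\sum_{t\ge0}\kappa^{-t-1}(\R D_S)^t\R\be_j .
\]
This vector is nonnegative and nonincreasing in $\kappa$. Transposing Eq.~\eqref{eq:ug} gives
\begin{equation}\label{eq:gy}
\bg^S_j(\kappa)=(\bp-\one_S)^\top\by^{S,j}(\kappa)-1 .
\end{equation}
Both $A(S,j)$ and $\R D_{S\cup\{j\}}$ differ from $\R D_S$ by a matrix of rank at most one. With $\chi_S(\kappa)=\det(\kappa I-\R D_S)>0$, the matrix determinant lemma gives
\begin{align}
\det(\kappa I-A(S,j))&=-\chi_S(\kappa)\,\bg^S_j(\kappa),\label{eq:det1}\\
\det(\kappa I-\R D_{S\cup\{j\}})&=\chi_S(\kappa)\left(1-\by^{S,j}_j(\kappa)\right).\label{eq:det2}
\end{align}

The vector $\bp-\one_S$ can have entries of both signs, so present values need not be monotone in $\kappa$. The next lemma shows that a comparison with a consistent pair is nevertheless possible.

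\begin{lemma}\label{lem:mono}
\textbf{(Single Crossing)} Let $(S,\nu)$ be consistent and $\kappa>\rho(S)$. Then $\kappa\bg^S(\kappa)\succ\nu\bg^S(\nu)$ if $\kappa<\nu$, and $\kappa\bg^S(\kappa)\prec\nu\bg^S(\nu)$ if $\kappa>\nu$.
\end{lemma}

\begin{proof}
Subtracting Eq.~\eqref{eq:fix} at $\nu$ from the same equation at $\kappa$, we get
\[
\bu^S(\kappa)-\bu^S(\nu)=\left(\kappa^{-1}-\nu^{-1}\right)\left(I-\kappa^{-1}D_S\R^\top\right)^{-1}D_S\R^\top\bu^S(\nu).
\]
The inverse is nonnegative because $\kappa>\rho(S)$, and $\bu^S(\nu)\succ0$ by Lemma \ref{lem:loss}. So each coordinate of the difference is zero or has the sign of $\nu-\kappa$. The claim follows from
\[
\kappa\bg^S(\kappa)-\nu\bg^S(\nu)=\R^\top\left(\bu^S(\kappa)-\bu^S(\nu)\right)+(\nu-\kappa)\one.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:descent}
Let $(S,\nu)$ be consistent, and let $\mu$ be the largest of the numbers $\rho(S)$ and $\lambda(S,j)$, $j\notin S$. Then $\mu\le\nu$, and $(S,\kappa)$ is consistent for every $\kappa\in[\mu,\nu]$ with $\kappa>\rho(S)$.
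\end{lemma}

\begin{proof}
Let $j\notin S$. For $\kappa>\nu$, Lemma \ref{lem:mono} gives $\bg^S_j(\kappa)<0$, so $\kappa$ is not an eigenvalue of $A(S,j)$, by Eq.~\eqref{eq:det1}. Hence $\mu\le\nu$.

Now let $\kappa\in[\mu,\nu]$ with $\kappa>\rho(S)$. The characteristic polynomial of $A(S,j)$ is monic and has no real root above $\mu$, so it is nonnegative at $\kappa$. By Eq.~\eqref{eq:det1}, $\bg^S_j(\kappa)\le0$. For $i\in S$, Lemma \ref{lem:mono} gives $\kappa\bg^S_i(\kappa)\ge\nu\bg^S_i(\nu)\ge0$.
\end{proof}

\begin{lemma}\label{lem:inv}
\textbf{(Invariant of INDEX)} The indices are nonincreasing. For $1\le k\le n$, the pair $(S_{k-1},\nu_k)$ is consistent, and $\nu_k$ is the only zero of $\bg^{S_{k-1}}_{j_k}$ on $(\rho(S_{k-1}),\infty)$. In the surplus case, $\rho(S_n)<\nu_n$ and $(S_n,\kappa)$ is consistent for all $\kappa\in(\rho(S_n),\nu_n]$.
\end{lemma}

\begin{proof}
Put $\nu_0=\max_j\bp^\top\R\be_j$, so that $(S_0,\nu_0)$ is consistent. Suppose that stage $k$ begins with $(S_{k-1},\nu_{k-1})$ consistent, and apply Lemma \ref{lem:descent} to this pair. If step 1 stops the procedure, then $\mu=\rho(S_{k-1})$, which gives the last assertion.

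Otherwise $\mu=\nu_k>\rho(S_{k-1})$. Thus $\nu_k\le\nu_{k-1}$, and $(S_{k-1},\nu_k)$ is consistent. Eq.~\eqref{eq:det1} gives $\bg^{S_{k-1}}_{j_k}(\nu_k)=0$, and Lemma \ref{lem:mono} excludes other zeros. Because this coordinate vanishes, $\bu^{S_{k-1}}(\nu_k)$ also solves Eq.~\eqref{eq:fix} for $(S_k,\nu_k)$. If step 3 does not stop the procedure, then $\nu_k>\rho(S_k)$ and that solution is unique. Hence $\bg^{S_k}(\nu_k)=\bg^{S_{k-1}}(\nu_k)$, and stage $k+1$ begins with $(S_k,\nu_k)$ consistent.
\end{proof}

\subsection{Construction of the Optimal Pair}

\begin{proof}[Proof of Theorem \ref{thm:index}]
\emph{Binding case.} Write $S=S_{n-1}$ and $j=j_n$, so that $\by=\by^{S,j}(\nu_n)$. Lemmas \ref{lem:loss} and \ref{lem:inv} give $\kappa^*\le\nu_n$. We have $\rho(S_n)\ge\nu_n>\rho(S)$, and $\rho(S_n)$ is an eigenvalue of $\R D_{S_n}$. Eq.~\eqref{eq:det2} therefore gives $\by^{S,j}_j(\rho(S_n))=1$, and so $\by_j\ge1$ by monotonicity.

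It follows that $\bs=D_S\by+\be_j$ satisfies $0\preceq\bs\preceq\by$. The definition of $\by$ gives $\R\bs=\nu_n\by$. By Eq.~\eqref{eq:gy}, $\bp^\top\by-\nor{\bs}=\bg^S_j(\nu_n)=0$. Thus $(\bx^*,\bs^*)$ is balanced with factor $\nu_n$, and $\kappa^*=\nu_n\le\rho(S_n)$.

\emph{Surplus case.} Write $S=S_n$. Letting $\kappa\downarrow\rho(S)$ in Lemmas \ref{lem:loss} and \ref{lem:inv} gives $\kappa^*\le\rho(S)<\nu_n$. Clearly $0\preceq\bs^*\preceq\bx^*$ and $\R\bs^*=\rho(S)\bx^*$. For $\kappa\in(\rho(S),\nu_n]$, Eq.~\eqref{eq:ug} gives
\begin{equation}\label{eq:surplus}
\bp^\top\bx^*-\nor{\bs^*}=(\bp-\one_S)^\top\bx^*=\left(1-\frac{\rho(S)}{\kappa}\right)\bu^S(\kappa)^\top\bx^*>0 .
\end{equation}
So the pair is balanced with factor $\rho(S)$, and $\kappa^*=\rho(S)$.

\emph{Initial populations.} If $\bw(0)\succ0$, choose $c>0$ with $c\bx^*\preceq\bw(0)$. Then $c\bs^*\in\phi(\bw(0))$, and the selections $\bs(t)=c(\kappa^*)^t\bs^*$ attain $\kappa^*$. If $\R^m$ is positive and $\bw(0)\ne0$, first select the fraction $\min\{1,\bp_1,\dots,\bp_K\}$ of every type for $m$ rounds. This makes the population positive.
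\end{proof}

\section{Proof of Theorem \ref{thm:all}}
\label{sec:pf2}

\begin{proof}[Part 1]
We show that the surplus case forces $S_n=[K]$. Suppose that $S=S_n\ne[K]$, and let $\bu=\bu^S(\kappa)$ with $\kappa\in(\rho(S),\nu_n]$. These pairs are consistent, so $\bu_j=\bp_j$ for $j\notin S$, and for all $i,l$,
\[
\R_{il}\bu_i\le(\R^\top\bu)_l=\kappa\left(1+\bg^S_l(\kappa)\right)\le\nu_n(1+\bu_l).
\]
Boundedness in $\kappa$ thus passes from $\bu_l$ to $\bu_i$ whenever $\R_{il}>0$. By irreducibility, $\bu$ stays bounded as $\kappa\downarrow\rho(S)$. If $\rho(S)>0$, the positive constant in Eq.~\eqref{eq:surplus} then tends to zero, which is absurd. If $\rho(S)=0$, then for $j\notin S$ we get $0<(\R^\top\bp)_j\le(\R^\top\bu)_j\le\kappa$ for all small $\kappa>0$, which is also absurd.

The formula for $\kappa^*$ now follows from Theorem \ref{thm:index}. The inequality follows from Eq.~\eqref{eq:loss} in the binding case, and from $\bu^\top\R\bs=\rho(\R)\bu^\top\bs$ otherwise.
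\end{proof}

\begin{proof}[Part 2]
If $\kappa^*=\rho(\R)$, multiply $\R\bs=\rho(\R)\bx$ by the left Perron vector. Since that vector is positive and $\bs\preceq\bx$, we get $\bs=\bx$.

Otherwise we are in the binding case. For $0\preceq\bs\preceq\bx$ with $\R\bs=\kappa^*\bx$, Eq.~\eqref{eq:loss} reads
\[
\nor{\bs}-\bp^\top\bx=(\bg^+)^\top(\bx-\bs)+(\bg^-)^\top\bs .
\]
The budget constraint holds exactly when both nonnegative terms on the right vanish.
\end{proof}

\begin{proof}[Part 3]
By part 2 we may assume $\kappa^*<\rho(\R)$. If $j=j_n$ is the only zero coordinate of $\bg$, then every optimal pair has $\bs=D_{S_{n-1}}\bx+\bs_j\be_j$. Hence $\bx=\bs_j\by$, and the pair is unique.

Suppose instead that $\bg_i=\bg_l=0$ with $i\ne l$, and let $F=\{r:\bg_r>0\}\subseteq S_{n-1}$. Then $\kappa^*>\rho(F)$, and $\bg=\bg^F(\kappa^*)$ by uniqueness in Eq.~\eqref{eq:fix}. So $\R$ belongs to the semialgebraic set
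\[
E(F,i,l)=\{\R:\ \bg^F_i(\kappa)=\bg^F_l(\kappa)=0\text{ for some }\kappa>\rho(F)\}.
\]
Fix all columns of $\R$ except column $l$. They determine $A(F,i)$ and the function $\bu^F$. By Eq.~\eqref{eq:det1}, $\kappa$ must be one of at most $K$ positive eigenvalues of $A(F,i)$. For each of these, the equation $\bu^F(\kappa)^\top\R\be_l=\kappa$ confines column $l$ to a hyperplane. By Fubini's theorem, each of the finitely many sets $E(F,i,l)$ is null.
\end{proof}

\begin{proof}[Part 4]
Theorem \ref{thm:index}, with $S_n=[K]$ in the surplus case, shows that $\pi(\bx^*)=\bs^*$. Conversely, let $\bx\in\Delta$, $\bs=\pi(\bx)$ and $\R\bs=\kappa\bx$. Since $\bs\ne0$ and $\R$ is positive, we have $\bx\succ0$ and $0<\kappa\le\kappa^*$. If the budget is not exhausted, then $\bs=\bx$ and $\kappa=\rho(\R)=\kappa^*$, so $\bx=\bx^*$ by part 2.

Suppose that the budget is exhausted. Let $k$ be the last position with $\bs_{j_k}>0$, and write $j=j_k$ and $S=\{j_1,\dots,j_{k-1}\}$. Then $\bs=D_S\bx+\bs_j\be_j$, so
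\[
\R D_S\bx\prec\kappa\bx\preceq\R D_{S\cup\{j\}}\bx,\qquad\text{and hence}\qquad \rho(S)<\kappa\le\rho(S\cup\{j\}).
\]
As $\kappa\le\kappa^*\le\rho(S_n)$, the set $S$ cannot contain $S_n$, so $k\le n$. Moreover $\bx=\bs_j\by^{S,j}(\kappa)$, and the budget equation $(\bp-\one_S)^\top\bx=\bs_j$ becomes $\bg^S_j(\kappa)=0$. Lemma \ref{lem:inv} gives $\kappa=\nu_k$. Thus $\rho(S_k)\ge\nu_k$, the procedure stops at stage $k$ in the binding case, and $\bx=\bx^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:budget}}
\label{sec:pf3}

\begin{proof}
Let $\mathcal{C}(M)=\{\bs\ne0:\ 0\preceq\bs\preceq M\bs\}$. This set is nonempty because $\rho(M)\ge1$. Let $\theta>0$ be the maximum of $b^\top\bs/a^\top\bs=\bp^\top M\bs/\nor{\bs}$ over $\mathcal{C}(M)$.

If $\kappa^*(\beta)\ge\kappa$, an optimal pair satisfies $M\bs^*\succeq\bx^*\succeq\bs^*$ and $\nor{\bs^*}\le\beta\bp^\top M\bs^*$. So $\beta\theta\ge1$. Conversely, if $\beta\theta\ge1$ and $\bs$ attains $\theta$, then a multiple of $(M\bs,\bs)$ is balanced with factor $\kappa$. It remains to show that the output is $1/\theta$.

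We check that each step preserves the maximum ratio. Throughout, $M$ and $b$ are nonnegative and $a$ is positive. The ratio $b^\top\bs/a^\top\bs$ never exceeds $b_j/a_j$. If $M_{jj}\ge1$, then $\be_j\in\mathcal{C}(M)$, so $\theta=b_j/a_j$. If $M_{jj}<1$, the $j$th constraint reads
\[
\bs_j\le\sum_{i\ne j}h_i\bs_i .
\]
In particular, each $\bs\in\mathcal{C}(M)$ has a positive coordinate other than $j$. Raising $\bs_j$ to this bound preserves the other constraints and does not lower the ratio. So we may impose equality and substitute for $\bs_j$. The result is the same problem on the remaining types, with the data of Eq.~\eqref{eq:elim}. Its feasible set is again nonempty, so an output is produced before the types run out. Each step takes $O(K^2)$ operations.

For the last assertion, $\kappa^*(\beta)>\kappa$ gives $\nor{\bs^*}<\beta\bp^\top M\bs^*$, and hence $\beta\theta>1$. Conversely, suppose that $\beta\theta>1$, and add a small positive multiple of the right Perron vector of $\R$ to a maximizer. The sum satisfies $\bs\prec\R\bs/\kappa$ and $\nor{\bs}<\beta\bp^\top\R\bs/\kappa$. Both inequalities survive a small increase of $\kappa$.
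\end{proof}

\section{Proof of Theorem \ref{thm:min}}
\label{sec:pf4}

\subsection{Fixed Mixtures and Initial Populations}

\begin{proof}[Part 1]
Since $\R$ and $\bp$ are positive, all growth factors from nonzero populations are bounded away from zero. The balanced pairs form a compact set, so $\Lambda$ is compact. It suffices to show that the growth factor $\kappa$ of any feasible sequence with $\bw(0)\ne0$ lies in $\Lambda$.

For $\epsilon>0$ and an integer $T\ge0$, let
\[
\omega_t=\kappa^{-t}e^{-\epsilon|t-T|},\qquad \bar\bw=\sum_{t\ge0}\omega_t\bw(t),\qquad \bar\bs=\sum_{t\ge0}\omega_t\bs(t).
\]
The sums converge, and $\bar\bs\in\psi(\bar\bw)$. Since $|\omega_{t-1}-\kappa\omega_t|\le\kappa(e^\epsilon-1)\omega_t$ and $\nor{\bar\bw}\ge\kappa^{-T}\nor{\bw(T)}$,
\[
\frac{\nor{\R\bar\bs-\kappa\bar\bw}}{\nor{\bar\bw}}\le\kappa(e^\epsilon-1)+\frac{\kappa e^{-\epsilon T}\nor{\bw(0)}}{\kappa^{-T}\nor{\bw(T)}}.
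\]
The last term tends to zero along times $T\to\infty$ with $\nor{\bw(T)}^{1/T}\to\kappa$. So the left side can be made arbitrarily small, and a limit point of $(\bar\bw,\bar\bs)/\nor{\bar\bw}$ is balanced with factor $\kappa$.
\end{proof}

\begin{proof}[Part 2]
Take $\R=\left(\begin{smallmatrix}4&1/2\\1/2&1\end{smallmatrix}\right)$. The pair $\bx=(\frac13,\frac23)^\top$, $\bs=(0,\frac12)^\top$ is balanced with factor $\frac34$. Let $\ell(\bw)=\bw_1-2\bw_2$. For $\bs\in\psi(\bw)$,
\[
\ell(\R\bs)=\tfrac32\left(2\nor{\bs}-3\bs_2\right)\ge\tfrac32\left(\nor{\bw}-3\bw_2\right)=\tfrac32\ell(\bw).
\]
Hence the growth factor is at least $\frac32$ whenever $\ell(\bw(0))>0$.
\end{proof}

The rest of this section proves part 3, so $\bp=\frac12\one$. We first describe the complement of $\Lambda$ by inequalities that behave like a circuit with nonnegative weights. We then build such a circuit, with one real input, that encodes an instance of Subset Sum. Finally we realize it by a positive matrix.

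\subsection{Barriers}

\begin{lemma}\label{lem:barrier}
For $z>0$, we have $1/z\notin\Lambda$ if and only if there is a vector $\bv$, called a \textbf{barrier}, with
\[
\bv\succeq-\one\qquad\text{and}\qquad\bv\succ\one+z\R^\top\bv .
\]
\end{lemma}

\begin{proof}
After rescaling, $1/z\in\Lambda$ means that some $\bs\in\Delta$ satisfies $(z\R-I)\bs\succeq0$ and $(2\cdot\one-z\R^\top\one)^\top\bs\ge0$. By the minimax theorem, this fails exactly when there are $\by\succeq0$ and $y_0\ge0$ with
\[
(z\R^\top-I)\by+y_0\left(2\cdot\one-z\R^\top\one\right)\prec0 .
\]
Since the inequality is strict, we may take $y_0>0$, and then $y_0=1$. Put $\bv=\by-\one$.
\end{proof}

\subsection{A Circuit for Subset Sum}

An instance of Subset Sum consists of nonnegative integers $c_0,c_1,\dots,c_n$, $n\ge1$. It is solvable if $\sum_{k\in J}c_k=c_0$ for some $J\subseteq[n]$, and deciding this is NP-complete \cite{GJ}. (In this section $n$ is unrelated to INDEX.) Set
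\[
N=1+\sum_{k=0}^nc_k,\qquad \delta_k=16^{-k-1},\qquad \gamma=\frac{\delta_n}{N},\qquad \eta=\frac{\gamma^2}{100\cdot25^n}.
\]
For a finite nonempty set $C\subset\mathbb{R}$, define
\[
q_k(\xi;C)=-\min\{16\delta_k^2,\ \dist(\xi,C)^2\}.
\]
The next lemma translates and merges the zero sets of these functions using only nonnegative weights.

\begin{lemma}\label{lem:comb}
\textbf{(Translation and Union)} Let $k\ge1$ and $\xi\in\mathbb{R}$.
\begin{enumerate}
\item Write $\delta=\delta_{k-1}$. Suppose that distinct points of $C$ are at least $8\delta$ apart and that $|a|\le\delta$. Put
\[
P=\frac{\delta-a}{2\delta}\,q_{k-1}(\xi;C-\delta)+\frac{\delta+a}{2\delta}\,q_{k-1}(\xi;C+\delta)+\delta^2-a^2 .
\]
Then $-1\le P\le0$ and $q_k(\xi;C+a)=\max\{-16\delta_k^2,P\}$.
\item If $\dist(C,C')\ge8\delta_k$, then $q_k(\xi;C\cup C')=q_k(\xi;C)+q_k(\xi;C')+16\delta_k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
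In part 1, clearly $P\ge-16\delta^2\ge-1$. Suppose that $\xi=m+t$ with $m\in C$ and $|t|\le3\delta$. The distances from $\xi$ to $C-\delta$, $C+\delta$ and $C+a$ are then $|t+\delta|$, $|t-\delta|$ and $|t-a|$, all at most $4\delta$. Expanding the squares gives $P=-(t-a)^2$, as required. If instead $\dist(\xi,C)>3\delta$, all three distances exceed $2\delta$. Then $P\le-3\delta^2$, and both sides equal $-16\delta_k^2$.

In part 2, the set farther from $\xi$ is at distance at least $4\delta_k$, so its term is $-16\delta_k^2$.
\end{proof}

Define two families of sets by
\begin{align*}
C_0&=\{\tfrac12+c_0\gamma\},& C_k&=C_{k-1}\cup(C_{k-1}+8\delta_k),\\
C'_0&=\{\tfrac12\},& C'_k&=C'_{k-1}\cup(C'_{k-1}+8\delta_k+c_k\gamma).
\end{align*}
In either family the $k$th translation, $d_k$, lies in $[8\delta_k,9\delta_k]$. By induction, the $k$th set has $2^k$ points, at mutual distances at least $8\delta_k$. The sets $C_n+\delta_n$ and $C_n'+\delta_n$ lie in $(0,1)$.

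Each $8\delta_k$, $k\le n$, is an integer multiple of $N\gamma$. So $C_n$ and $C'_n$ lie in $\frac12+\gamma\mathbb{Z}$, and a common point forces $c_0\equiv\sum_{k\in J}c_k\pmod N$ for some $J$. Both sides lie in $[0,N)$, so they are equal. Conversely, a solution $J$ gives a common point. Put
\[
\Phi(\xi)=q_n(\xi;C_n+\delta_n)+q_n(\xi;C'_n+\delta_n)+\gamma^2/4 .
\]
If the instance is solvable, then $\Phi(\xi)=\gamma^2/4$ for some $\xi\in(0,1)$. If not, every $\xi$ is at distance at least $\gamma/2$ from one of the two sets, and $\Phi\le0$ everywhere.

A \textbf{gate} $i$ has a floor parameter $\tau_i>0$ and an affine input $P_i(f)=b_i+\sum_lW_{li}f_l$, where $W_{li}\ge0$ and $f_l$ is the value of gate $l$. At gain $z$, its equation is
\begin{equation}\label{eq:gate}
f_i=\max\{-\tau_i,\ zP_i(f)\}.
\end{equation}
For each family we use the following \textbf{main gates}, written here for the first family. Those at level $k$ have $\tau_i=16\delta_k^2$, and each has an \emph{ideal value} depending on $\xi$.
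\begin{itemize}
\item At level $0$ there are two \emph{sources}, with ideal values $q_0(\xi;C_0\pm\delta_0)$. If $m\in(0,1)$ is the point of the corresponding set, the ideal input of the source is $-(\xi-m)^2$.
\item At level $k\ge1$, four gates have ideal values $q_k(\xi;C_{k-1}+a)$, $a\in\{\pm\delta_k,\ d_k\pm\delta_k\}$. Their inputs are given by part 1 of Lemma \ref{lem:comb}. Two further gates have ideal values $q_k(\xi;C_k\pm\delta_k)$, with inputs given by part 2.
\end{itemize}
By Lemma \ref{lem:comb}, the ideal values satisfy Eq.~\eqref{eq:gate} at gain $1$. All ideal inputs are nonpositive, and they lie in $[-1,0]$ when $\xi\in[0,1]$. A main gate other than a source has total weight at most $2$, and has depth at most $2n$, the sources having depth $0$.

The variable $\xi$ will be supplied by the gain, through $z=1+\eta\xi$. Add a gate $*$ with $\tau_*=4$ and constant input $-1$. For each source, put $\mu=1+\eta m\in(1,2)$, and add a gate $\hat m$ with $\tau_{\hat m}=1$ and input $f_*+2\mu$. The actual input of the source is
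\begin{equation}\label{eq:source}
(f_{\hat m}-\mu^2)/\eta^2,
\end{equation}
which equals $-(\xi-m)^2$ when $f_{\hat m}=z(2\mu-z)$.

Finally, let $G(f)$ be $\gamma^2/4$ plus the values of the two gates whose ideal values appear in $\Phi$. Add an output gate $o$ with $\tau_o=1$ and input $f_o+G(f)$. This is the only loop in the circuit.

\subsection{From the Circuit to a Positive Matrix}

The types are the gates and two further types, $\oplus$ and $\ominus$, so that $K=12n+12$. Define a nonnegative matrix $B$ as follows. Column $\oplus$ is zero, and column $\ominus$ is $2\be_\ominus$. For gates $i$ and $l$, set
\[
B_{li}=\frac{W_{li}\tau_l}{\tau_i},\qquad B_{\oplus i}=r_i^+,\qquad B_{\ominus i}=r_i^-,\qquad\text{where }\ r_i=\frac{2b_i-\sum_lW_{li}\tau_l}{\tau_i}.
\]
Under the change of variables $\bv_i=1+2f_i/\tau_i$, the condition $\bv_i\ge-1$ becomes $f_i\ge-\tau_i$, and for every gate $i$,
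\begin{equation}\label{eq:embed}
(B^\top\bv)_i=\frac{2}{\tau_i}P_i(f)+r_i^+(\bv_\oplus-1)+r_i^-(\bv_\ominus+1).
\end{equation}
With $r=\max_ir_i^+$, let
\[
\R=B+\epsilon\,\bh\one^\top,\qquad \bh=\one+9K\be_\ominus,\qquad \epsilon=\frac{\eta^3}{40K(1+2r)} .
\]
This matrix is positive and rational, and can be written down in polynomial time.

\begin{claim}\label{clm:no}
If $\xi\ge0$ and $\Phi(\xi)\le0$, then $1/(1+\eta\xi)\notin\Lambda$.
\end{claim}

\begin{proof}
Let $z=1+\eta\xi\ge1$. Evaluate all gates other than $o$ by Eq.~\eqref{eq:gate}, and set $f_o=-1$. Then $f_*=-\min\{z,4\}$. If $z\le2\mu$, we have $f_{\hat m}=z(2\mu-z)\le4$, and the source receives its ideal input. If $z>2\mu$, then $f_{\hat m}\le0$, the input \eqref{eq:source} is at most $-1$, and the source takes its least possible value.

Ideal inputs are nonpositive, and multiplying a nonpositive number by $z$ cannot increase it. Since the weights are nonnegative, induction on the depth shows that no main gate exceeds its ideal value. Hence $G(f)\le\Phi(\xi)\le0$, and Eq.~\eqref{eq:gate} holds at $o$ as well.

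Set $\bv_\oplus=1$ and $\bv_\ominus=-1$. Then $-\one\preceq\bv\preceq9\cdot\one$, and $\bv\succeq\one+zB^\top\bv$. For the gates this follows from Eqs.~\eqref{eq:gate} and \eqref{eq:embed}, and for $\oplus$ and $\ominus$ it reads $1\ge1$ and $-1\ge1-2z$. Finally, $\bh^\top\bv\le9(K-1)-1-9K<0$, so $\R^\top\bv\prec B^\top\bv$. Thus $\bv$ is a barrier.
\end{proof}

\begin{claim}\label{clm:yes}
If $\xi\in[0,1]$ and $\Phi(\xi)=\gamma^2/4$, then $1/(1+\eta\xi)\in\Lambda$.
\end{claim}

\begin{proof}
Suppose that $\bv$ is a barrier at $z=1+\eta\xi\le2$. Since $\bh^\top\bv\ge-10K$, we have $\bv_i\ge1+z(B^\top\bv)_i-20K\epsilon$ for all types $i$. In particular, $\bv_\oplus\ge1-20K\epsilon$. Using Eq.~\eqref{eq:embed}, $\bv_\ominus\ge-1$, $\tau_i\le4$ and the choice of $\epsilon$, we obtain for every gate
\begin{equation}\label{eq:approx}
f_i\ge\max\{-\tau_i,\ zP_i(f)-\eta^3\}.
\end{equation}
Hence $f_*\ge-z-\eta^3$ and $f_{\hat m}\ge z(2\mu-z)-3\eta^3$. The input of each source therefore falls short of its ideal input by at most $3\eta$.

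Suppose that a main gate has ideal input $P\in[-1,0]$ and actual input at least $P-E$, where $E\ge0$. Since $z(P-E)-\eta^3\ge P-2E-2\eta$, its value falls short of the ideal value by at most $2E+2\eta$. The shortfall is thus at most $8\eta$ at the sources. As total weights are at most $2$, induction bounds it by $8\cdot5^d\eta$ at depth $d$. Therefore
\[
G(f)\ge\gamma^2/4-16\cdot25^n\eta=9\cdot25^n\eta>2\eta .
\]
On the other hand, Eq.~\eqref{eq:approx} at the output gate gives $zG(f)\le\eta^3-(z-1)f_o\le\eta^3+\eta$. This is a contradiction, and Lemma \ref{lem:barrier} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}, part 3]
If the instance is solvable, Claim \ref{clm:yes} gives a point of $\Lambda$ below $1$, so $\kappa_*<1$. Otherwise Claim \ref{clm:no} shows that $\Lambda$ is disjoint from $(0,1]$, and $\kappa_*>1$ by part 1.
\end{proof}

\noindent\emph{Remark.} When all $c_k$ are zero, Claim \ref{clm:yes} applies at the $2^n$ points of $C_n+\delta_n$, and Claim \ref{clm:no} applies midway between consecutive ones. So with $12n+12$ types, $\Lambda$ can have at least $2^n$ connected components. In REAL, by contrast, the balanced factors form the single interval $[0,\kappa^*]$, as one sees by scaling down $\bs^*$.

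\section{Conclusions and Future Work}

Under one linear resource constraint, a growth-maximizing mixture is obtained by ranking the types by their internal rates of return and stopping at a spectral threshold. This gives the characterization sought in \cite{MX}, for every number of types and all positive revenues. For growth minimization with a positive matrix, a fixed mixture still attains the least rate, but no polynomial-time rule computes that rate exactly unless $\mathrm{P}=\mathrm{NP}$.

Several questions remain. We have not characterized the initial populations from which the priority rule itself attains $\kappa^*$. Our reduction produces factors exponentially close to one, so it does not rule out efficient approximation of $\kappa_*$. It would also be useful to know whether any ranking survives when $\R$ varies randomly over time.

\begin{thebibliography}{99}
\small

\bibitem{AL} K.~J.~Arrow and D.~Levhari, ``Uniqueness of the internal rate of return with variable life of investment,'' \emph{Economic Journal}, 79, 1969.

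\bibitem{Av} C.~Avin, M.~Borokhovich, Y.~Haddad, E.~Kantor, Z.~Lotker, M.~Parter and D.~Peleg, ``Generalized Perron--Frobenius theorem for nonsquare matrices,'' arXiv:1308.5915, 2013.

\bibitem{CL} D.~G.~Cantor and S.~A.~Lippman, ``Investment selection with imperfect capital markets,'' \emph{Econometrica}, 51, 1983.

\bibitem{Ch} R.~Chandrasekaran, ``A special case of the complementary pivot problem,'' \emph{Opsearch}, 7, 1970.

\bibitem{Do} R.~Dorfman, ``The meaning of internal rates of return,'' \emph{Journal of Finance}, 36, 1981.

\bibitem{Ga} D.~Gale, ``The closed linear model of production,'' in \emph{Linear Inequalities and Related Systems}, Princeton University Press, 1956.

\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\bibitem{MX} S.~Mannor and K.~Xu, ``Go viral, or not: Rate-optimal control for resource-constrained branching processes,'' arXiv:1203.1072, 2012.

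\bibitem{vN} J.~von Neumann, ``A model of general economic equilibrium,'' \emph{Review of Economic Studies}, 13, 1945.

\bibitem{PV} P.~M.~Pardalos and S.~A.~Vavasis, ``Quadratic programming with one negative eigenvalue is NP-hard,'' \emph{Journal of Global Optimization}, 1, 1991.

\bibitem{Ra} R.~Radner, ``Paths of economic growth that are optimal with regard only to final states: A turnpike theorem,'' \emph{Review of Economic Studies}, 28, 1961.

\bibitem{RW} U.~G.~Rothblum and P.~Whittle, ``Growth optimality for branching Markov decision chains,'' \emph{Mathematics of Operations Research}, 7, 1982.

\bibitem{So} I.~M.~Sonin, ``Growth rate, internal rates of return and turnpikes in an investment model,'' \emph{Economic Theory}, 5, 1995.

\bibitem{LP} ``Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations,'' preprint, arXiv:2612.15390, 2026.

\bibitem{Te} M.~Telgarsky, ``Benefits of depth in neural networks,'' \emph{Proc.\ COLT}, 2016.

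\bibitem{Ts} J.~N.~Tsitsiklis, ``A short proof of the Gittins index theorem,'' \emph{Annals of Applied Probability}, 4, 1994.

\bibitem{VWB} P.~Varaiya, J.~Walrand and C.~Buyukkoc, ``Extensions of the multiarmed bandit problem: The discounted case,'' \emph{IEEE Transactions on Automatic Control}, 30, 1985.

\bibitem{WW} R.~R.~Weber and G.~Weiss, ``On an index policy for restless bandits,'' \emph{Journal of Applied Probability}, 27, 1990.

\bibitem{We} G.~Weiss, ``Branching bandit processes,'' \emph{Probability in the Engineering and Informational Sciences}, 2, 1988.

\bibitem{Ye} Y.~Ye, ``On the von Neumann economic growth problem,'' \emph{Mathematics of Operations Research}, 20, 1995.

\end{thebibliography}
\end{document}
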